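# Exact Lower Confidence Bounds for Reinforcing Learning Automata in Fuzzy Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian learning automaton (LA) in a fuzzy environment summarizes each action by a Dirichlet posterior. The automaton itself decides how often each action is selected, so fixed-sample guarantees do not apply directly, and the usual remedy is a wider, time-uniform bound. This paper shows that on one side no remedy is needed.

Call an automaton *reinforcing* if raising the feedback of an action makes its final number of selections stochastically no smaller. For every such automaton and every stationary feedback law on [0,1], we prove that the δ-quantile of the posterior for the expected reward, formed with one extra crisp penalty, exceeds the true expected reward with probability at most δ. There is no correction for the horizon or the number of feedback levels. This extends Gaffke's inequality, recently proved for a fixed sample size, to adaptively collected data.

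With a fixed budget, the result covers two-action Thompson sampling and reward-inaction. For any number of actions, it covers rules that rank or weight each action by a monotone function of its own feedback alone. For these rules, several bounds fail together with probability at most the product of their levels. Monotone upper bounds behave differently: their worst-case error is the full time-uniform error.

**Keywords:** Learning automaton, Bayesian inference, Fuzzy environment, Adaptive sampling, Confidence bound

## 1. Introduction

A learning automaton (LA) repeatedly selects an action, observes random feedback, and adjusts its later selections [1]. In a P-model environment the feedback is a reward or a penalty. In a fuzzy environment it may take intermediate values.

Di, Li and Li [2] proposed the scheme BIFLA for fuzzy environments. It describes each action by a Dirichlet distribution, reduces the counts to binary ones, and stops when certain Kullback-Leibler divergences pass a threshold. Their aim is an automaton whose reliability can be set by its user. Their analysis is asymptotic, however, and the threshold needed for a given accuracy depends on the unknown environment.

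The basic obstacle to a finite-time guarantee is adaptivity. The feedback counts of an action are multinomial when its number of selections is fixed beforehand. An LA chooses that number by looking at the feedback. The posterior ignores this fact, but its error probability depends on it. We therefore ask when the posterior of an LA can be taken at face value.

The contributions of this paper are the following.

1. For every reinforcing automaton, the posterior lower bound on an expected reward holds at its nominal level in finite time (Theorem 1). We know of no earlier result of this kind, even for P-model environments.
2. For automata driven by monotone indices or weights that depend only on an action's own history, with stopping based on selection counts, a product bound holds across actions (Theorem 2).
3. A simple variable structure automaton is given that is ε-optimal when the optimal action is unique. At every budget it certifies the reward of its output (Theorem 3).
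4. The results cannot be made two-sided. A monotone upper bound that is valid for all reinforcing automata must be valid uniformly in time (Proposition 3).

Section 2 formulates the problem and reviews earlier work. Section 3 presents the bound, the schemes and the proofs. Section 4 examines sharpness, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Formulation of the Problem

There are $R$ actions $\alpha_1,\dots,\alpha_R$ and a feedback set $B\subseteq[0,1]$. In [2], $B=\{\beta_0,\dots,\beta_Q\}$ with $\beta_q=q/Q$. Here $B$ need not be finite.

The $n$-th selection of $\alpha_r$ returns $X_{r,n}\in B$. These variables are independent of each other and of the automaton's internal randomness. The environment is stationary: for each $r$, the $X_{r,n}$ have a common law with mean $\xi_r$ and variance $\sigma_r^2$.

Let $N_r\in\{0,1,\dots,\infty\}$ be the number of selections of $\alpha_r$ before the automaton stops. Let $\hat d_r$ be the average feedback it has received from $\alpha_r$, taken to be 0 if there is none.

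Suppose the feedback sequence of $\alpha_r$ is fixed at $x$, while everything else stays random. Define

$$s_{r,n}(x)=\Pr\{N_r\ge n\},\qquad n\ge0. \tag{1}$$

This function depends only on $x_1,\dots,x_{n-1}$, and $s_{r,0}=1$.

**Definition 1.** An automaton, together with its stopping rule, is *reinforcing for* $\alpha_r$ if every $s_{r,n}$ is nondecreasing in each coordinate of $x$.

This is a distributional form of the *optimistic sampling* condition of Shin, Ramdas and Rinaldo [3], applied to the final count.

### 2.2. Inference from Fixed and Adaptive Samples

For a fixed sample size, the posterior bound used below was proposed by Gaffke [4] and studied by Learned-Miller and Thomas [5]. Its validity remained a conjecture until Vlassis and Thomas proved it in 2026 [6]. Ming et al. established its efficiency [7], and Abraham discussed the case of finitely many levels [8]. The theorem of [6] concerns a fixed time and does not come from an optional stopping argument, as noted in [9].

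For adaptive samples, three lines of work are relevant.

- *Sign of the bias.* Nie et al. [10] and Shin et al. [3] showed that favoring successful actions biases their sample means downward. These results concern expectations and do not give coverage probabilities.
- *Time-uniform bounds.* Confidence sequences [11, 12] are valid under any sampling rule. The law of the iterated logarithm makes them wider than fixed-sample bounds by an unbounded factor.
- *Asymptotic normality.* The usual normal approximation can fail [13]. It can be restored by reweighting [14] or for particular algorithms [15], but only in the limit.

Our proof borrows three ideas from [6]: reduction to two-point laws, measures supported on maximal chains, and insertion of a coordinate at a random position with the help of log-concavity. We choose the chain measure so that insertion is an exact identity, valid in the order in which feedback arrives. This lets us compare different sample sizes.

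## 3. Bayesian Inference under Adaptive Action Selection

### 3.1. The Posterior Lower Bound

Let $E_0,E_1,\dots$ be independent standard exponential variables. Given feedback $x=(x_1,\dots,x_n)$, put

$$M_x=\frac{\sum_{i=1}^n E_ix_i}{\sum_{i=0}^nE_i},\qquad K(x;m)=\Pr\{M_x\le m\}. \tag{2}$$

For $0<\delta<1$, the posterior lower bound is

$$L(x;\delta)=\inf\{m:K(x;m)>\delta\}. \tag{3}$$

If level $\beta_q$ has been observed $f_q$ times, then $M_x$ is the expected reward under a draw from $Dir(f_0+1,f_1,\dots,f_Q)$. This is the Dirichlet model of [2], initialized with a single crisp penalty. In a P-model environment, $L$ is the Clopper-Pearson lower limit.

When $N_r<\infty$, write

$$K_r=K(X_{r,1},\dots,X_{r,N_r};\xi_r),\qquad L_r(\delta)=L(X_{r,1},\dots,X_{r,N_r};\delta).$$

By (3), $L_r(\delta)>\xi_r$ implies $K_r\le\delta$. It is therefore enough to bound the distribution of $K_r$.

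### 3.2. Reinforcing Schemes

#### 3.2.1. Two-Action Fuzzy Environments

**Proposition 1.** *With $R=2$ and a fixed budget of $T$ interactions, the following schemes are reinforcing for both actions.*

*(a) Any scheme whose probability of selecting $\alpha_1$ is a function of the time and the two observed feedback sequences, nondecreasing in the feedback of $\alpha_1$ and nonincreasing in that of $\alpha_2$.*

*(b) The linear reward-inaction scheme with step $\lambda\in(0,1)$. After feedback $\beta$, it changes the probability $p$ of the selected action to $p+\lambda\beta(1-p)$.*

*Proof.* By symmetry, consider $\alpha_1$. Compare an upper and a lower run, in which its feedback sequences are $x\ge x'$.

(a) Use the same feedback sequence for $\alpha_2$ in both runs, and the same uniform variable for each selection. Whenever the two counts of $\alpha_1$ agree, so do those of $\alpha_2$. The upper run then selects $\alpha_1$ if the lower run does. Hence the upper count never falls behind.

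(b) For each $n$, couple the two waiting periods that follow the $n$-th selection of $\alpha_1$. Give them a common fresh sequence of uniform variables and of feedback for $\alpha_2$.

Suppose the upper run begins this period no later, and with no smaller probability $p_1$ of selecting $\alpha_1$. While both runs wait, their values of $p_1$ are multiplied by the same factors $1-\lambda\beta\le1$. The upper run therefore finishes waiting no later and with no smaller $p_1$. The next update is nondecreasing in both $p_1$ and the feedback. By induction, every selection of $\alpha_1$ occurs no later in the upper run. □

Part (a) includes ε-greedy and sample-mean upper confidence rules with time-dependent bonuses. It also includes Thompson sampling with Beta or Dirichlet posteriors [16, 17], because a posterior draw is a randomly weighted average of the feedback and the prior values, as in (2).

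#### 3.2.2. Multi-Action Fuzzy Environments

**Definition 2.** A *priority automaton* assigns to $\alpha_r$, after $k$ selections, an index $I_r(k;x_1,\dots,x_k)$ that is nondecreasing in each $x_i$. The index may also depend on a random seed independent of all feedback. The automaton selects the action with the largest index, breaking ties by a fixed order of the actions. It stops when the vector of selection counts enters a prescribed upward closed set $\mathcal S\subseteq\{0,1,\dots\}^R$.

Examples of $\mathcal S$ are a budget, $\sum_r n_r\ge T$, and a quota, $\max_r n_r\ge T$. The definition covers the greedy rule and the sampling rules of MOSS [18] and lil'UCB [19]. It also covers the known-horizon version of KL-UCB-switch, whose regret is asymptotically optimal for all laws on $[0,1]$ [20].

Now consider a variable structure automaton with action probabilities

$$p_r=\frac{w_r}{\sum_s w_s}, \tag{4}$$

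where $w_r>0$ depends only on the observed feedback sequence of $\alpha_r$ and is nondecreasing in each entry. It becomes a priority automaton under Rubin's exponential embedding [21]. Take independent standard exponentials $\eta_{r,i}$ and set

$$I_r(k;x)=-\sum_{i=0}^k\frac{\eta_{r,i}}{w_r(x_1,\dots,x_i)}. \tag{5}$$

The largest index belongs to the clock that rings next, and lack of memory gives (4).

We will use one property of priority automata. Incorporate the tie-breaking order into the indices, so that different actions never tie. Define

$$J_r(k;x)=\min_{0\le i<k}I_r(i;x),\qquad k\ge1.$$

This depends only on $x_1,\dots,x_{k-1}$. It is nonincreasing in $k$ and nondecreasing in $x$. For $r\ne s$:

**(O)** If $J_r(k)>J_s(l)$, then the $l$-th selection of $\alpha_s$ cannot be made until the $k$-th selection of $\alpha_r$ has been made.

Indeed, $J_s(l)=I_s(i)$ for some $i<l$, and the index of $\alpha_r$ exceeds this value as long as $\alpha_r$ has fewer than $k$ selections.

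**Proposition 2.** *A priority automaton is reinforcing for every action.*

*Proof.* Fix the seeds and the feedback of the other actions. By (O), the $k$-th selection of $\alpha_r$ is made exactly when the vector with entries $n_r=k-1$ and $n_s=\#\{l:J_s(l)>J_r(k)\}$, $s\neq r$, is finite and lies outside $\mathcal S$. Raising the feedback of $\alpha_r$ can only decrease this vector. □

Algorithm 1 is one such scheme.

**Algorithm 1.** A Bayesian LA with a reward certificate

**Require:** a budget $T$ and a risk $\delta\in(0,1)$.

1. Set $n_r=0$ and $\hat d_r=0$ for all $r$.
2. For $t=1,\dots,T$, select an action according to (4) with $w_r=(1+n_r)^{\hat d_r-1}$, and update its count, feedback record and average.
3. Compute $L_r=L_r(\delta/R)$ for every action.

**Output:** an action with the largest $L_r$, together with that value.

### 3.3. Theoretical Analyses

Fix an action, drop its subscript, and put $Y_i=X_i-\xi$. Every mean-zero law is a mixture of mean-zero laws on at most two points [22]. Choose a component of this mixture independently for each $i$, and condition on these choices. They are independent of the other actions and of the automaton's randomness. Bounds proved under this conditioning hold unconditionally by averaging.

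Each $Y_i$ is now either identically zero or *active*. An active $Y_i$ takes the low value $-a_i<0$ with probability $b_i/(a_i+b_i)$ and the high value $b_i>0$ otherwise. Since $X_i\ge0$, we have $a_i\le\xi$.

Let $\pi_n$ be the law of $(Y_1,\dots,Y_n)$. In centered coordinates, (2) at $m=\xi$ reads

$$K(z)=\Pr\Big\{\sum_{i=1}^n z_iE_i-\xi E_0\le0\Big\}. \tag{6}$$

A *ladder* at time $n$ is an ordering of the active indices among $1,\dots,n$. For a given ladder, label them $1,\dots,k$ in that order. Its *rungs* are the vectors $z^0\le\dots\le z^k$ in $\mathbb R^n$. In $z^j$, the first $j$ active coordinates are high, the other active coordinates are low, and the inactive coordinates are zero.

Let $E,E'$ be further independent standard exponentials. Define

$$G_j=\sum_i z_i^jE_i\quad(0\le j\le k),\qquad W_j=G_j-a_jE'\overset{d}{=}G_{j-1}+b_jE'\quad(1\le j\le k). \tag{7}$$

Put $t_0=1$, $t_{k+1}=0$, and $t_j=\Pr\{W_j\le0\}$ for $1\le j\le k$. By (7), these numbers are nonincreasing. The *ladder law* $\nu$ gives mass $t_j-t_{j+1}$ to $z^j$. Since $a_j\le\xi$ and $K(z^0)=1$,

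$$t_j\le K(z^j),\qquad 0\le j\le k. \tag{8}$$

**Lemma 1.** *Let $\nu$ be a ladder law at time $n$, and suppose $Y_{n+1}$ is active. For $0\le h\le k$, let $\nu_h$ be the ladder law obtained by inserting index $n+1$ after the first $h$ indices of the ordering. Then there is a probability vector $(\lambda_0,\dots,\lambda_k)$ with*

$$\nu\otimes\mathrm{Law}(Y_{n+1})=\sum_{h=0}^k\lambda_h\nu_h. \tag{9}$$

*Proof.* Let $Y_{n+1}$ take the values $-a$ and $b$, and let $q=b/(a+b)$ be the probability of the low value. Set

$$A_j=\Pr\{W_j-aE\le0\},\qquad B_j=\Pr\{W_j+bE\le0\}\qquad(1\le j\le k),$$

$$C_j=\Pr\{G_j+bE'-aE\le0\}\qquad(0\le j\le k),$$

and put $A_0=1$, $A_{k+1}=0$. The rungs of $\nu_h$ are

$$(z^0,-a),\dots,(z^h,-a),\ (z^h,b),\dots,(z^k,b).$$

The masses at or above these rungs are $A_0,\dots,A_h,\ C_h,\ B_{h+1},\dots,B_k$, respectively.

*Step 1: the weights.* Each $W_j$ contains exponentials of both signs, so its density $f_j$ is positive everywhere. Hence $B_j<t_j<A_j$. Define $\theta_j\in(0,1)$ by

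$$\theta_jA_j+(1-\theta_j)B_j=t_j,\qquad 1\le j\le k. \tag{10}$$

Put $\theta_0=1$, $\theta_{k+1}=0$ and $\lambda_h=\theta_h-\theta_{h+1}$. We must show that $\theta_j\ge\theta_{j+1}$ for $1\le j<k$. By (10),

$$\frac{\theta_j}{1-\theta_j}=\frac{t_j-B_j}{A_j-t_j}=\frac{\int_{-\infty}^0f_j(x)e^{x/b}\,dx}{\int_0^\infty f_j(x)e^{-x/a}\,dx}. \tag{11}$$

For $1\le j<k$, the density $g$ of $G_j$ is positive everywhere. It is log-concave, being a convolution of log-concave densities. By (7),

$$\frac{f_{j+1}(x)}{g(x)}=\mathrm E\,\frac{g(x-b_{j+1}E')}{g(x)},\qquad \frac{f_j(x)}{g(x)}=\mathrm E\,\frac{g(x+a_jE')}{g(x)}.$$

The first ratio is nondecreasing in $x$ and the second is nonincreasing. Thus $f_{j+1}/f_j$ is nondecreasing, and (11) gives $\theta_{j+1}\le\theta_j$.

*Step 2: the first $n$ coordinates.* Let $1\le j\le k$. Under $\nu_h$, these coordinates are at least $z^j$ with probability $A_j$ if $h\ge j$, and with probability $B_j$ otherwise. By (10), their law under the mixture is $\nu$.

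*Step 3: the last coordinate.* The mixture gives $(z^j,-a)$ the mass

$$\theta_{j+1}(A_j-A_{j+1})+\lambda_j(A_j-C_j)=\theta_j(A_j-C_j)-\theta_{j+1}(A_{j+1}-C_j). \tag{12}$$

By Step 2, it remains to show that this equals $q(t_j-t_{j+1})$.

Fix $j$, and let $u=\Pr\{G_j-aE\le0\}$ and $v=\Pr\{G_j+bE\le0\}$. For all real $c,d$,

$$(c-d)\Pr\{G_j+cE'+dE\le0\}=c\Pr\{G_j+cE'\le0\}-d\Pr\{G_j+dE\le0\}. \tag{13}$$

This follows from the identity of characteristic functions

$$\frac{c-d}{(1-\mathrm ic\omega)(1-\mathrm id\omega)}=\frac{c}{1-\mathrm ic\omega}-\frac{d}{1-\mathrm id\omega}.$$

In particular, $(a+b)C_j=au+bv$. We claim that

$$\theta_i(A_i-C_j)=q(t_i-v),\qquad i\in\{j,j+1\}. \tag{14}$$

If $i=j=0$, then $u=1$ and (14) is immediate. If $i=k+1$, then $v=0$ and both sides vanish.

Otherwise, (7) shows that $W_i$ has the law of $G_j+cE'$ for some $c$. Taking $d=-a$ and $d=b$ in (13) gives

$$c(A_i-t_i)=a(u-A_i),\qquad c(t_i-B_i)=b(v-B_i).$$

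By (10), $\theta_i(A_i-t_i)=(1-\theta_i)(t_i-B_i)$. Hence $\theta_ia(u-A_i)=(1-\theta_i)b(v-B_i)$, and

$$\begin{aligned}(a+b)\theta_i(A_i-C_j)&=\theta_ia(A_i-u)+\theta_ib(A_i-v)\\&=(1-\theta_i)b(B_i-v)+\theta_ib(A_i-v)=b(t_i-v).\end{aligned}$$

This proves (14). Substituting it into (12) completes the proof. □

The next lemma says that a short sample which overrates an action can be placed above the beginning of a longer one which does the same. It plays the role that Efron's monotonicity theorem [23] plays for sums of log-concave variables.

**Lemma 2.** *For every $\delta\in(0,1]$ there are random vectors $Z^{(n)}$, $n\ge0$, on one probability space, with $Z^{(n)}$ in the support of $\pi_n$, such that:*

*(a) $\pi_n(z)=\delta\Pr\{Z^{(n)}=z\}$ whenever $K(z)\le\delta$;*

*(b) $Z_i^{(n)}\ge Z_i^{(n+1)}$ for all $1\le i\le n$.*

*Proof.* Construct random ladders $\Lambda_0,\Lambda_1,\dots$ as follows. Start from the empty ladder, and insert each active index at a random position with the weights of Lemma 1. An inactive index only appends a zero to every rung. In both cases,

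$$\mathrm E[\nu_{\Lambda_{n+1}}\mid\Lambda_n]=\nu_{\Lambda_n}\otimes\mathrm{Law}(Y_{n+1}). \tag{15}$$

By induction, $\mathrm E[\nu_{\Lambda_n}]=\pi_n$.

For a ladder law $\nu$, let $\nu^\delta$ be the probability law on the same rungs whose mass at or above $z^j$ is $\min\{t_j/\delta,1\}$. Then $\nu^\delta\le\nu/\delta$ as measures. By (8), equality holds at every rung with $K(z^j)\le\delta$. Thus the law $\mu_n=\mathrm E[\nu^\delta_{\Lambda_n}]$ has property (a).

Now condition on $\Lambda_n$, and let $\rho$ be the marginal of $\mathrm E[\nu^\delta_{\Lambda_{n+1}}\mid\Lambda_n]$ on the first $n$ coordinates. This is a probability law, and (15) gives $\rho\le\nu_{\Lambda_n}/\delta$. So $\rho$ is supported on the rungs of $\Lambda_n$, and its mass at or above $z^j$ is at most $\min\{t_j/\delta,1\}$.

The rungs are totally ordered. The quantile coupling therefore places a draw from $\rho$ below a draw from $\nu^\delta_{\Lambda_n}$. Restoring the last coordinate and averaging over $\Lambda_n$ gives a coupling of $\mu_n$ and $\mu_{n+1}$ with property (b). These laws have finite supports, so the successive couplings can be joined into a Markov chain. □

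**Theorem 1.** *Suppose the automaton is reinforcing for $\alpha_r$ in a stationary fuzzy environment. Then, for every $\delta\in(0,1)$,*

$$\Pr\{N_r<\infty,\ L_r(\delta)>\xi_r\}\le\Pr\{N_r<\infty,\ K_r\le\delta\}\le\delta. \tag{16}$$

*Proof.* Write $s_n$ for (1) in centered coordinates. Given the feedback sequence, the probability of $N_r=n$ is $s_n-s_{n+1}$. This is a nonnegative function of the first $n$ coordinates. Hence

$$\begin{aligned}\Pr\{N_r<\infty,\ K_r\le\delta\}&=\sum_{n\ge0}\ \sum_{z:K(z)\le\delta}\pi_n(z)\,[s_n(z)-s_{n+1}(z)]\\&\le\delta\sum_{n\ge0}\mathrm E\big[s_n(Z^{(n)})-s_{n+1}(Z^{(n)})\big]\\&\le\delta\sum_{n\ge0}\mathrm E\big[s_n(Z^{(n)})-s_{n+1}(Z^{(n+1)})\big]\le\delta.\end{aligned}$$

The first inequality uses Lemma 2(a). The second uses Lemma 2(b) and the monotonicity of $s_{n+1}$. The last sum telescopes, and $s_0=1$. □

The proof also applies to independent nonnegative observations with different laws and means at most $m$, with $K$ evaluated at $m$. Center each observation at its own mean. Then $a_i\le m$ and $X_i-m\le Y_i$, so (8) still holds. A constant sample size then gives the theorem of [6].

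Actions compete for selections, so $K_1,\dots,K_R$ are dependent. For priority automata they still satisfy the following bound.

**Theorem 2.** *For a priority automaton that stops almost surely in a stationary fuzzy environment, and for any $\delta_1,\dots,\delta_R\in(0,1]$,*

$$\Pr\{K_r\le\delta_r\text{ for all }r\}\le\prod_{r=1}^R\delta_r. \tag{17}$$

*Proof.* Condition on the seeds and on the two-point components of all actions. Take independent families $(Z_r^{(k)})_{k\ge0}$ from Lemma 2, using level $\delta_r$ for $\alpha_r$, and regard them as centered feedback.

Whether the automaton stops with count vector $\mathbf n$ depends only on the first $n_r$ feedback values of each $\alpha_r$. Call $\mathbf n$ *consistent* if this happens when those values are $Z_r^{(n_r)}$. By independence and Lemma 2(a), the left side of (17) is at most

$$\Big(\prod_r\delta_r\Big)\sum_{\mathbf n}\Pr\{\mathbf n\text{ is consistent}\}.$$

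It suffices to show that at most one vector is consistent.

Put $g_r(k)=J_r(k;Z_r^{(k)})$ for $k\ge1$. By Lemma 2(b), $g_r(k+1)\le J_r(k+1;Z_r^{(k)})$ for all $k\ge0$. In particular, $g_r$ is nonincreasing. If $\mathbf n$ is consistent, then (O) gives

$$g_r(n_r)>J_s(n_s+1;Z_s^{(n_s)})\ge g_s(n_s+1)\qquad(r\ne s,\ n_r\ge1). \tag{18}$$

Suppose that $\mathbf n\ne\mathbf n'$ are both consistent. If they are incomparable, choose $r,s$ with $n_r>n'_r$ and $n'_s>n_s$. Applying (18) to both vectors gives the contradiction

$$g_r(n_r)>g_s(n_s+1)\ge g_s(n'_s)>g_r(n'_r+1)\ge g_r(n_r).$$

Otherwise we may assume $\mathbf n\le\mathbf n'$. Let $\alpha_j$ be the last action selected in the run ending at $\mathbf n'$. The counts just before that selection lie outside $\mathcal S$, whereas $\mathbf n\in\mathcal S$. Since $\mathcal S$ is upward closed, $n_j=n'_j\ge1$.

Choose $s$ with $n'_s>n_s$, so that $s\ne j$. Apply (O) to the run ending at $\mathbf n'$, and (18) to $\mathbf n$. This gives

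$$g_s(n'_s)>g_j(n'_j)=g_j(n_j)>g_s(n_s+1)\ge g_s(n'_s),$$

again a contradiction. □

These theorems also control the binary counts used in [2]. Let $\mathrm{kl}(d,\xi)$ be the Kullback-Leibler divergence between Bernoulli laws. Let $\mathrm{kl}^+(d,\xi)$ equal it for $d>\xi$ and vanish otherwise.

**Corollary 1.** *Assume $0<\xi_r<1$ for all $r$. Under the conditions of Theorem 1, for $c>0$,*

$$\Pr\{N_r<\infty,\ N_r\,\mathrm{kl}^+(\hat d_r,\xi_r)\ge c\}\le e^{-c}.$$

*Under the conditions of Theorem 2, for $c>R$,*

$$\Pr\Big\{\sum_rN_r\,\mathrm{kl}^+(\hat d_r,\xi_r)\ge c\Big\}\le e^{-c}(ec/R)^R.$$

*Proof.* We use the standard comparison of $K$ with a Chernoff bound (cf. [4, 7]). Integrating over $E_0$ in (6) gives, for $0\le\lambda<1$,

$$K(x;\xi)=\mathrm E\min\Big\{1,e^{-\sum_iE_i(x_i/\xi-1)}\Big\}\le\prod_i(1-\lambda+\lambda x_i/\xi)^{-1}.$$

By concavity,

$$\log(1-\lambda+\lambda x_i/\xi)\ge(1-x_i)\log(1-\lambda)+x_i\log(1-\lambda+\lambda/\xi).$$

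If the average $\hat d$ of $x$ exceeds $\xi$, let $\lambda$ tend to $(\hat d-\xi)/(1-\xi)$. Otherwise use $K\le1$. In both cases,

$$K(x;\xi)\le e^{-n\,\mathrm{kl}^+(\hat d,\xi)}. \tag{19}$$

The first claim now follows from Theorem 1.

For the second, let $0<\lambda<1$ and write $K_r^{-\lambda}=\int_0^\infty\mathbf 1\{K_r^{-\lambda}>u\}\,du$. Theorem 2 gives

$$\mathrm E\prod_rK_r^{-\lambda}\le\Big(\int_0^\infty\min\{1,u^{-1/\lambda}\}\,du\Big)^R=(1-\lambda)^{-R}.$$

Apply Markov's inequality with $\lambda=1-R/c$, and use (19). □

**Theorem 3.** *In any stationary fuzzy environment, Algorithm 1 has the following properties.*

*(a) For every $T$, with probability at least $1-\delta$, $\xi_r\ge L_r$ for all $r$.*

*(b) Suppose the optimal action $\alpha_*$ is unique. Along a single run, almost surely, the output is $\alpha_*$ for all large $T$, $N_*/T\to1$, and*

$$\sqrt T\,(\hat d_*-L_*)\to\sigma_*\,\Phi^{-1}(1-\delta/R),$$

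*where $\Phi$ is the standard normal distribution function. In particular, the scheme is ε-optimal.*

*Proof.* The scheme has the form (4). Part (a) follows from Proposition 2, Theorem 1 and a union bound.

For (b), use the embedding (5). Let $\hat d_r(i)$ be the average after $i$ selections. The $k$-th ring of $\alpha_r$ occurs at time

$$\sum_{i<k}\eta_{r,i}(1+i)^{1-\hat d_r(i)}.$$

By the strong law, applied to the feedback and to the $\eta_{r,i}$, this is $k^{2-\xi_r+o(1)}$ almost surely. The number of rings by time $\tau$ is therefore $\tau^{1/(2-\xi_r)+o(1)}$. Hence every $N_r\to\infty$, and $N_*/T\to1$.

Next fix a feedback sequence whose sample variance tends to $\sigma^2$. For its first $n$ entries,

$$\sqrt n\,(M_x-\hat d)=\frac{n^{-1/2}\big[\sum_{i=1}^n(E_i-1)(x_i-\hat d)-E_0\hat d\big]}{n^{-1}\sum_{i=0}^nE_i}.$$

This converges in law to $N(0,\sigma^2)$, by Lyapunov's theorem if $\sigma>0$ and by Chebyshev's inequality if $\sigma=0$. The quantiles converge as well, so for every $\delta'\in(0,1)$,

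$$\sqrt n\,\big(\hat d-L(x;\delta')\big)\to\sigma\,\Phi^{-1}(1-\delta'). \tag{20}$$

This holds for almost every feedback sequence, so it may be evaluated at $n=N_r$. Thus $L_r\to\xi_r$ for every $r$, and (b) follows. □

## 4. Sharpness and Comparisons

The results in this section are analytic. No simulations are used.

### 4.1. P-model Environments

If $n$ selections yield $S$ rewards, then $K=\Pr\{\mathrm{Bin}(n,\xi)\ge S\}$. For fixed $n$, the last inequality in (16) is an equality whenever $\delta$ is one of these binomial tails.

A small example shows the role of Definition 1. Take $\xi=\delta=1/2$. Select the action five times if its first feedback is a reward, and three times otherwise. This rule is reinforcing, and

$$\Pr\{K\le\delta\}=\tfrac12\cdot\tfrac{11}{16}+\tfrac12\cdot\tfrac14=\tfrac{15}{32}.$$

Exchanging the two sample sizes gives $17/32>\delta$.

For upper bounds, reinforcement gives no protection.

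**Proposition 3.** *Let $U_n(x_1,\dots,x_n)$, $n\ge0$, be upper bounds that are nondecreasing in each coordinate. Fix a feedback law with mean $\xi$ for $\alpha_1$. There is a two-action priority automaton for which, at every budget $T$,*

$$\Pr\{U_{N_1}<\xi\}=\Pr\{U_n<\xi\text{ for some }n\le T\}.$$

*For the posterior upper bound $U_n=1-L(1-x;\delta)$ and fair binary feedback, this probability tends to one as $T\to\infty$.*

*Proof.* Give $\alpha_1$ the index $U_n$ and $\alpha_2$ the constant index $\xi$, with ties in favor of $\alpha_1$. Then $N_1$ is the smaller of $T$ and the first $n$ with $U_n<\xi$. This proves the identity.

For fair binary feedback, the law of the iterated logarithm shows that $n\,\mathrm{kl}^+(1-\hat d,1/2)$ is almost surely unbounded in $n$. By (19), $K(1-x;1/2)<\delta$ for some $n$. Since $K$ is right-continuous in $m$, we then have $U_n<1/2$. □

Reflecting the feedback shows that, without Definition 1, the lower bound can also fail with probability arbitrarily close to one.

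### 4.2. Fuzzy Environments

By (20), the posterior bound lies about $\sigma\Phi^{-1}(1-\delta)/\sqrt n$ below the sample mean. This is the margin of the ordinary fixed-sample normal approximation. In contrast, on the event that a time-uniform lower bound always covers $\xi$, its margin must be at least $(1-o(1))\sigma\sqrt{2\log\log n/n}$ infinitely often.

Keeping all the feedback levels also matters. In environment $E_7$ of [2], the optimal action has level probabilities $(0.1,0.8,0.1)$, so $\xi=0.5$ and $\sigma^2=0.05$. At $\delta=0.05$, the asymptotic margin is about $0.37/\sqrt n$. The bound of Corollary 1, which uses only the binary counts, has margin about $1.22/\sqrt n$.

## 5. Conclusion

For a reinforcing automaton in a stationary fuzzy environment, the Dirichlet posterior with one extra penalty gives a lower confidence bound at its nominal level. Adaptivity requires no correction, whatever the horizon or the number of feedback levels. Priority automata also satisfy a product bound across actions. Monotone upper bounds, in the worst case, must pay the full time-uniform cost.

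The results do not validate rules that stop as soon as the evidence looks favorable, such as the convergence judgment of BIFLA. For three or more actions, we also make no claim about Thompson sampling, indices that depend on the total elapsed time, or the KLD-greedy rule of [2]. Whether (16) holds for those sampling rules remains open.
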